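# Gain-Independent Conditioning of Hybrid Finite-Time Parameter Estimation with Chebyshev Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid estimator of Johnson, Saoud, and Sanfelice recovers $p$ unknown parameters by inverting $I-\Phi$, where $\Phi$ is the transition matrix of a gradient algorithm with gain $\gamma$. Their bound on the condition number of this matrix diverges as $\gamma\to\infty$. We ask whether the condition number itself diverges. For a bounded single-row regressor whose entries form a weak Chebyshev system, we prove that it is at most a constant times the condition number of the excitation Gramian, for every gain. The constant is large but depends only on $p$. Under persistent versions of the hypotheses and Lipschitz plant dynamics, this lowers the order of the known noise gain from $\gamma^2$ to $\sqrt\gamma$. For exciting real analytic regressors of any size, the condition number is bounded in $\gamma$ at all but finitely many jump thresholds, which we characterize. Examples show that exceptional thresholds occur, and that for a smooth regressor every threshold can be exceptional.

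## 1 Introduction

### 1.1 Background

Many finite-time estimators accumulate data until a linear system for the unknown parameters becomes solvable [1–4]. In the estimator of Johnson, Saoud, and Sanfelice [1], the matrix of this system is $I-\Phi$, where

$$\dot\Phi=-\gamma\psi^\top\psi\,\Phi,\qquad \Phi(0)=I,$$

and $\psi(t)\in\mathbb R^{n\times p}$ is a filtered regressor. The same matrix serves as an extended regressor in [5]. The estimator of [1] jumps when the smallest eigenvalue of $Q=\int\psi^\top\psi$ reaches a threshold $\alpha$. If this happens by time $T$ and $|\psi|\le\psi_M$, it is shown there that

$$\operatorname{cond}(I-\Phi)\le\frac{1+\sigma}{1-\sigma},\qquad \sigma:=\sqrt{1-\frac{2\gamma\alpha}{(1+\gamma\psi_M^2T)^2}}. \tag{1}$$

The right-hand side grows linearly as $\gamma\to\infty$.

The bound (1) comes from the contraction estimate $|\Phi|\le\sigma$, and such estimates are well understood. Chitour, Mason, and Prandi [6] proved that, in fixed dimension $p\ge2$, the classical decay rate under persistent excitation has the correct worst-case order. For the discrete counterpart, the cyclic Kaczmarz method, see Oswald and Zhou [7] and the tight bounds of Yu and Diakonikolas [8].

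A better contraction estimate cannot remove the growth in (1), because $|\Phi|\to1$ as $\gamma\to\infty$ for every analytic regressor with $n<p$ (Lemma 5). However, the reset does not need $\Phi$ to shrink every vector. It only needs $\Phi$ to move every vector. We study when this weaker property holds uniformly in the gain. To our knowledge, this question has not been considered.

### 1.2 Contributions

All results concern the algorithm of [1] without modification.

- <u>Conditioning for Chebyshev regressors:</u> let $n=1$, and let the entries of a bounded regressor form a weak Chebyshev system. Whenever $Q$ is positive definite, Theorem 1 bounds $\operatorname{cond}(I-\Phi)$ by $\operatorname{cond}(Q)$ times a constant depending only on $p$. This holds for every gain and requires no smoothness.
- <u>Conditioning for analytic regressors:</u> for an exciting real analytic regressor with any $n$ and $p$, Theorem 2 shows that $\operatorname{cond}(I-\Phi)$ at the first jump is bounded in $\gamma$, except at finitely many of the thresholds reached before time $T$. The exceptions occur exactly when parallel transport along $\ker\psi$ has a fixed vector.
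- <u>Robustness to measurement noise:</u> if the plant is Lipschitz and the Chebyshev and excitation conditions hold on every window of length $T$, Theorem 3 gives an input-to-state gain of order $\sqrt\gamma$ as $\gamma\to\infty$. The gain in [1] has order $\gamma^2$.

The main new tool is an inequality for products of reflections whose normals have nonnegative ordered minors (Lemma 2). The closest result we know is the formula for $\det(I-W)$ when $W$ is a product of exactly $p$ reflections; see Shao [9], who also studies the role of parity in longer products. Lemma 2 is uniform in the number of reflections, and this is what makes Theorem 1 uniform in the gain.

We borrow three ideas. These are the reduction of totally nonnegative matrices by adjacent column operations [10, 11], the optimality condition for D-optimal designs [12], and the adiabatic theorem [13, 14].

### 1.3 Organization of the Paper

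Section 2 collects preliminaries and Section 3 recalls the algorithm. Sections 4 and 5 treat Chebyshev and analytic regressors. Section 6 treats noise, Section 7 gives counterexamples, and Section 8 concludes. Lemma 2 is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_1$ for the $\ell^1$ norm. We set $\operatorname{cond}(A):=|A||A^{-1}|$ and $[N]:=\{1,\dots,N\}$. Inequalities between symmetric matrices are inequalities of quadratic forms.

Given vectors $v_1,\dots,v_N\in\mathbb R^p$ and $B=\{i_1<\dots<i_p\}\subset[N]$, let $\Delta_B:=\det(v_{i_1},\dots,v_{i_p})$. The sequence is *nonnegative* if $\Delta_B\ge0$ for every such $B$.

### 2.2 Preliminaries on Chebyshev systems

A function $\phi:[0,T]\to\mathbb R^{1\times p}$ is *weak Chebyshev* if

$$\det\big(\phi(s_1)^\top,\dots,\phi(s_p)^\top\big),\qquad 0\le s_1<\dots<s_p\le T,$$

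is always nonnegative or always nonpositive. Changing the sign of one coordinate if necessary, we assume the former.

We use one classical fact [15]. If the entries of a weak Chebyshev function are continuous and linearly independent, then each linear combination of them has at most $p-1$ sign changes.

## 3 Hybrid Finite-Time Estimation Algorithm

### 3.1 The Estimator

The plant is $\dot x=f(x,u(t))+\phi(t)\theta$, with measured state $x\in\mathbb R^n$ and unknown constant $\theta\in\mathbb R^p$. The estimator of [1] has design parameters $\lambda,\gamma,\alpha>0$. While $\lambda_{\min}(Q)\le\alpha$, it flows according to

$$\begin{aligned}
\dot\psi&=-\lambda\psi+\phi, & \dot\eta&=-\lambda(x+\eta)-f(x,u), & \dot{\hat\theta}&=\gamma\psi^\top(x+\eta-\psi\hat\theta),\\
\dot\Phi&=-\gamma\psi^\top\psi\Phi, & \dot Q&=\psi^\top\psi, & \dot m&=0 .
\end{aligned}$$

When $\lambda_{\min}(Q)\ge\alpha$, it may jump according to

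$$\hat\theta^+=m^+=K\hat\theta+(I-K)m,\qquad K:=(I-\Phi)^{-1},$$

and $(\psi,\eta,\Phi,Q)^+=(0,-x,I,0)$. It starts from these values of $(\psi,\eta,\Phi,Q)$, with $m=\hat\theta$. Solutions are indexed by time $t$ and jump count $j$. Without noise, each jump gives $\hat\theta^+=\theta$.

### 3.2 Problem Statement

Every interval of flow starts from the same values of $\psi$, $\Phi$, and $Q$. We therefore study the first interval, through the functions on $[0,T]$ defined by

$$\psi(t)=\int_0^te^{-\lambda(t-s)}\phi(s)\,ds,\quad Q(t)=\int_0^t\psi^\top\psi\,ds,\quad \dot\Phi=-\gamma\psi^\top\psi\Phi,\quad\Phi(0)=I.$$

The function $Q$, and hence the jump condition, does not involve $\gamma$.

**Problem Statement:** Find conditions on $\phi$ under which $\operatorname{cond}(I-\Phi)$ at the jump is bounded over all $\gamma>0$.

Each trajectory $y(t)=\Phi(t)y_0$ satisfies

$$|y(t)|^2+2\gamma\int_0^t|\psi y|^2ds=|y_0|^2. \tag{2}$$

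Hence $|\Phi|\le1$. If $\Phi(t)y_0=y_0$, then (2) forces $y$ to be constant and $Q(t)y_0=0$. Thus $I-\Phi(t)$ is invertible whenever $Q(t)>0$. Integrating the equation for $\Phi$ also gives

$$|I-\Phi|\le\min\{2,\gamma\operatorname{tr}Q\},\qquad \lim_{\gamma\to0}(I-\Phi)/\gamma=Q. \tag{3}$$

## 4 Conditioning Analysis for Chebyshev Regressors

**Assumption 1.** The regressor is measurable and $|\phi(t)|_{\mathrm F}\le\phi_M$ for all $t$.

This gives $|\psi|_{\mathrm F}\le\psi_M:=\phi_M/\lambda$.

**Assumption 2.** We have $n=1$, and $\phi$ is weak Chebyshev on $[0,T]$.

**Remark 1.** Assumption 2 is invariant under invertible linear changes of the parameters. It holds for consecutive monomials $1,t,\dots,t^{p-1}$, real exponentials, B-splines, and Gaussians of a common width [16], also when these are evaluated along a monotone scalar signal. It holds for $1,\cos t,\sin t,\dots,\cos kt,\sin kt$ over at most one period.

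We first show that the filter preserves this structure.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and that $Q(t_1)>0$ for some $t_1\le T$. Then:*

1. *$\psi$ is weak Chebyshev on $[0,t_1]$;*
2. *for each $c\in\mathbb R^p$, $\psi c$ has at most $p-1$ sign changes on $[0,t_1]$;*
3. *for some $t_0\in[0,t_1)$, $\psi$ vanishes on $[0,t_0]$ and nowhere on $(t_0,t_1]$.*

*Proof.* Let $\Psi(t):=e^{\lambda t}\psi(t)^\top=\int_0^te^{\lambda s}\phi(s)^\top ds$. By multilinearity, the increments of $\Psi$ over any $p$ ordered, nonoverlapping intervals have nonnegative determinant. The intervals $[0,s_1],[s_1,s_2],\dots,[s_{p-1},s_p]$ give item 1. Item 2 follows from Section 2.2.

For item 3, suppose that $\Psi(b)=0$ for some $b\le t_1$, while $\Psi([0,b])$ spans a space of dimension $k\ge1$. Choose

$$0=s_0<s_1<\dots<s_k<b<s_{k+1}<\dots<s_p\le t_1$$

so that $\Psi(s_1),\dots,\Psi(s_p)$ is a basis, with no points after $b$ if $k=p$. The increments over $[s_0,s_1],\dots,[s_{k-1},s_k],[b,s_{k+1}],[s_{k+1},s_{k+2}],\dots$ have the same determinant as this basis. Replacing $[s_{k-1},s_k]$ by $[s_k,b]$ reverses its sign, a contradiction. ∎

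We can now state the main result.

**Theorem 1.** *For each $p\ge1$ there is a constant $C_p$, depending only on $p$, with the following property. Suppose that Assumptions 1 and 2 hold. Then, for all $\lambda,\gamma>0$ and at every time $t_1\le T$ with $Q(t_1)>0$,*

$$|(I-\Phi)^{-1}|\le C_p\,\frac{\max\{2,\gamma\operatorname{tr}Q\}}{\gamma\,\lambda_{\min}(Q)} \tag{4}$$

*and*

$$\operatorname{cond}(I-\Phi)\le2C_p\,\frac{\operatorname{tr}Q}{\lambda_{\min}(Q)}\le 2pC_p\operatorname{cond}(Q). \tag{5}$$

*In particular, if the first jump occurs by time $T$, then $\operatorname{cond}(I-\Phi)\le2C_p\psi_M^2T/\alpha$ at that jump.*

**Remark 2.** By (3), $\operatorname{cond}(I-\Phi)\to\operatorname{cond}(Q)$ as $\gamma\to0$. Thus (5) determines $\sup_\gamma\operatorname{cond}(I-\Phi)$ for each admissible regressor, up to a factor depending only on $p$. Our $C_p$ is very large, so (5) is not meant to improve (1) numerically at moderate gains.

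### 4.1 Proof of Theorem 1

We express $\det(I-\Phi)$ as an average over random products of reflections and bound it from below (Lemmas 2 and 3). We then bound $I-\Phi$ from above in a matching norm (Lemma 4). Together, these bounds control the inverse.

Given unit vectors $v_1,\dots,v_N$ and $A\subset[N]$, let $W_A$ be the product of the reflections $I-2v_iv_i^\top$, $i\in A$, taken in order. Reversing the order transposes $W_A$, so it does not affect $\det(I-W_A)$. This determinant is nonnegative because $W_A$ is orthogonal.

**Lemma 2.** *For each $p\ge1$ there is $\kappa_p>0$ such that, for every $N$, every nonnegative sequence of $N$ unit vectors in $\mathbb R^p$, and every $p$-element set $B\subset[N]$,*

$$\sum_{S\subset B}\det\big(I-W_{[N]\setminus S}\big)\ge\kappa_p\,\Delta_B^2 .$$

*Proof.* See the Appendix. ∎

For the rest of this section, fix $t_1$ as in Theorem 1 and $t_0$ as in Lemma 1. On $(t_0,t_1]$, define

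$$v:=\psi^\top/|\psi|,\qquad d\rho:=\tfrac\gamma2|\psi|^2dt .$$

A *weight* is a measurable function $\omega$ with $0\le\omega\le1$ and $\int\omega\,d\rho\le1$. For each weight, let

$$G_\omega:=\int vv^\top\omega\,d\rho .$$

**Lemma 3.** *Every weight satisfies $\det(I-\Phi(t_1))\ge e^{-1}\kappa_p\det G_\omega$.*

*Proof.* Let $R(s):=I-2v(s)v(s)^\top$. For a finite set $Z=\{s_1<\dots<s_N\}$, let

$$D(Z):=\det\big(I-R(s_N)\cdots R(s_1)\big)\ge0.$$

The exterior power $\Lambda^k(I-\epsilon vv^\top)$ is affine in $\epsilon$, since $vv^\top$ has rank one. Its derivative in $\epsilon$ is therefore $\frac12(\Lambda^kR-I)$, and

$$\tfrac{d}{dt}\Lambda^k\Phi=\tfrac\gamma2|\psi|^2(\Lambda^kR-I)\Lambda^k\Phi .$$

The Peano–Baker series gives

$$\Lambda^k\Phi(t_1)=e^{-\rho((t_0,t_1])}\sum_{N\ge0}\int_{s_1<\dots<s_N}\Lambda^k\big(R(s_N)\cdots R(s_1)\big)\,d\rho^{\otimes N}.$$

Since $\det(I-A)=\sum_k(-1)^k\operatorname{tr}\Lambda^kA$, we obtain

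$$\det(I-\Phi(t_1))=\mathbb E\,D(\Pi),$$

where $\Pi$ is a Poisson point process with intensity $\rho$.

Write $\Pi$ as the union of independent Poisson processes $\Pi'$ and $\Pi''$ with intensities $\omega\rho$ and $(1-\omega)\rho$. Set $a:=\int\omega\,d\rho\le1$ and

$$A_k:=\mathbb E\int D\big(\Pi''\cup\{s_1,\dots,s_k\}\big)\,d(\omega\rho)^{\otimes k}.$$

Conditioning on the number of points of $\Pi'$ gives $\mathbb E\,D(\Pi)=e^{-a}\sum_{k\ge0}A_k/k!$.

By Lemma 1, the values of $v$ on $\Pi''\cup\{s_1,\dots,s_p\}$, in time order, form a nonnegative sequence. These times are almost surely distinct. Apply Lemma 2 with $B$ indexing $s_1,\dots,s_p$, integrate against $(\omega\rho)^{\otimes p}$, and take the expectation. By the integral form of the Cauchy–Binet formula,

$$\kappa_p\,p!\det G_\omega\le\sum_{k=0}^p\binom pk a^{p-k}A_k\le p!\sum_{k=0}^p\frac{A_k}{k!}\le p!\,e\,\mathbb E\,D(\Pi).\qquad∎$$

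**Lemma 4.** *There is a constant $B_p$, depending only on $p$, such that*

$$|c_1^\top(I-\Phi(t_1))c_2|\le B_p$$

*whenever $c_1^\top G_\omega c_1\le1$ and $c_2^\top G_\omega c_2\le1$ for every weight $\omega$.*

*Proof.* On $(t_0,t_1]$, set $\chi:=\psi^\top/\|\psi\|_1$ and $r:=\gamma\|\psi\|_1^2$. Then $1/p\le|\chi|^2\le1$ and $\gamma\psi^\top\psi=r\chi\chi^\top$. Write $c_i^\top\chi=g_i+h_i$, where $g_i$ is the truncation of $c_i^\top\chi$ to $[-1,1]$.

*Bounds on $h_i$.* The function $h_i$ vanishes outside $Y:=\{|c_i^\top v|>1\}$. If $\rho(Y)\ge1$, the weight $\mathbf 1_Y/\rho(Y)$ would violate the hypothesis. Hence $\mathbf 1_Y$ is a weight, and

$$\int_Yr\,(c_i^\top\chi)^2dt=2\int_Y(c_i^\top v)^2d\rho\le2 .$$

Both $|h_i|$ and $h_i^2$ are at most $(c_i^\top\chi)^2$. Therefore

$$\int r|h_i|\,dt\le2,\qquad\int rh_i^2\,dt\le2. \tag{6}$$

*Bounds on variation.* By item 2 of Lemma 1, we can cut $(t_0,t_1]$ into at most $p^2$ intervals on which no entry of $\psi$ changes sign. On each of them, $\|\psi\|_1$ is a linear function of $\psi$. Thus, for all $c\in\mathbb R^p$ and $a\in\mathbb R$, the function $c^\top\chi-a$ has at most $p-1$ sign changes there.

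Integrating the number of level crossings over $a\in[-1,1]$ shows that the truncation of $c^\top\chi$ has total variation at most $2p^3$. This applies to $g_1$ and to each entry of $\chi$. Since $\chi$ is locally Lipschitz, it extends absolutely continuously to $[t_0,t_1]$, with

$$\int|\dot\chi|\,dt\le L:=2p^4.$$

*Bounds on the trajectory.* Let $y:=\Phi c_2$ and $E(t):=-\int_{t_0}^tr\chi^\top y\,ds$. Then $y(t_0)=c_2$ and $\dot y=\chi\dot E$. Integration by parts gives

$$y=c_2+E\chi-z,\qquad z(t):=\int_{t_0}^tE\dot\chi\,ds.$$

Consequently,

$$\dot E=-r|\chi|^2E-r(g_2-\chi^\top z)-rh_2 .$$

Variation of constants, with $|\chi|^2\ge1/p$ and (6), yields

$$|E(t)|\le p+2+p\int_{t_0}^t|E||\dot\chi|\,ds .$$

By Gronwall's inequality, $|E|\le b:=(p+2)e^{pL}$. It follows that $|y-c_2|\le b(1+L)$ and

$$|\dot E|=r|\chi^\top y|\le r\big(1+|h_2|+b(1+L)\big).$$

Finally,

$$c_1^\top(\Phi(t_1)-I)c_2=\int g_1\dot E\,dt+\int h_1\dot E\,dt .$$

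Integration by parts bounds the first term in absolute value by $b(1+L)$. By (6) and the Cauchy–Schwarz inequality, the second is bounded by $4+2b(1+L)$. We may take $B_p:=4+3b(1+L)$. ∎

*Proof of Theorem 1.* The weights form a convex, weak-\* compact set, so the matrices $G_\omega$ form a convex compact set. A constant weight shows that this set contains

$$G_0:=\frac{\gamma Q}{\max\{2,\gamma\operatorname{tr}Q\}}>0 .$$

Let $G$ be an element of largest determinant. As in [12], differentiating $\log\det$ along the segment from $G$ to $G_\omega$ gives $\operatorname{tr}(G^{-1}G_\omega)\le p$. Thus $G_\omega\le pG$ for every weight.

Let $X:=G^{-1/2}(I-\Phi)G^{-1/2}$. Lemma 4 applies to $c_i=(pG)^{-1/2}a_i$ for all unit vectors $a_1,a_2$, so $|X|\le pB_p$. Lemma 3 gives $\det X\ge\kappa_p/e$. Hence

$$|(I-\Phi)^{-1}|\le\frac{|X^{-1}|}{\lambda_{\min}(G)}\le\frac{|X|^{p-1}}{\det X}\cdot\frac{p}{\lambda_{\min}(G_0)} .$$

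This proves (4) with $C_p:=ep(pB_p)^{p-1}/\kappa_p$. Multiplying by the bound in (3) gives (5). At a first jump occurring by time $T$, we have $\lambda_{\min}(Q)\ge\alpha$ and $\operatorname{tr}Q\le\psi_M^2T$, which gives the last claim. ∎

## 5 Conditioning Analysis for Analytic Regressors

We now allow any $n$ and drop the sign condition.

**Assumption 3.** The regressor is real analytic on a neighborhood of $[0,T]$, and $\int_0^T\phi^\top\phi\,dt>0$.

Under this assumption $\psi$ is analytic. Since $\phi=\dot\psi+\lambda\psi$,

$$\psi(t)c=0\ \text{ on an open subinterval of }[0,T]\quad\Longrightarrow\quad c=0. \tag{7}$$

Thus $\lambda_{\min}(Q(t))$ increases strictly from $0$ to $\mu:=\lambda_{\min}(Q(T))$. The thresholds $\alpha\in(0,\mu)$ correspond bijectively to first jump times $t_1(\alpha)\in(0,T)$.

By Rellich's theorem [13, Ch. II, §6], the symmetric analytic matrix $\psi^\top\psi$ has analytic eigenvalues and an analytic orthonormal eigenbasis. Let $P(t)$ be the orthogonal projector onto the eigenvectors whose eigenvalues vanish identically. Then $\operatorname{ran}P(t)=\ker\psi(t)$ except at finitely many times. Define

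$$\dot M=\dot PM,\qquad M(0)=P(0). \tag{8}$$

This is Kato's parallel transport [13, Ch. II, §4]. Indeed, for any continuously differentiable family of orthogonal projectors, $P\dot PP=0$. The solution of $\dot U=(\dot PP-P\dot P)U$, $U(0)=I$, is orthogonal and satisfies $UP(0)=PU$. Hence $M=UP(0)$, and

$$PM=M,\qquad M^\top M=P(0),\qquad MM^\top=P. \tag{9}$$

**Theorem 2.** *Suppose that Assumption 3 holds and fix $\lambda>0$. Then the set*

$$\mathcal E:=\{\alpha\in(0,\mu):\ \det(I-M(t_1(\alpha)))=0\}$$

*is finite. For each $\alpha\in(0,\mu)\setminus\mathcal E$,*

$$\sup_{\gamma>0}\operatorname{cond}\big(I-\Phi(t_1(\alpha))\big)<\infty .$$

*For each $\alpha\in\mathcal E$, this condition number tends to infinity as $\gamma\to\infty$.*

Unlike (5), this statement provides no bound in terms of $Q$ alone.

### 5.1 Proof of Theorem 2

Lemma 5 identifies the high-gain limit of $\Phi$. It is a form of the gapless adiabatic theorem for contractions (compare [14]), and we include a direct proof. Lemma 6 shows that the limit can have fixed vectors throughout an interval only if excitation fails on a subinterval.

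**Lemma 5.** *Let $P$ be a continuously differentiable family of orthogonal projectors on $[0,T]$ with $\operatorname{ran}P=\ker\psi$ almost everywhere, and define $M$ by (8). Then $\Phi(t)\to M(t)$ as $\gamma\to\infty$, for each $t\in(0,T]$. In particular, $|\Phi(t)|\to1$ if $n<p$.*

*Proof.* By continuity, $\psi P=0$ everywhere. Fix a unit vector $y_0$, and set $y:=\Phi y_0$ and $z:=(I-P)y$. By (2), $|z|\le1$ and $\int_0^T|\psi z|^2dt\le1/(2\gamma)$. Since $\psi$ is injective on $\ker P$ almost everywhere, $z\to0$ in measure, and hence in $L^1$.

From $\dot z=-\dot Py-\gamma\psi^\top\psi z$ we get $\frac d{dt}|z|^2\le2|\dot P||z|$. Integrating from $s$ to $t$ and averaging over $s\in[0,t]$ gives

$$|z(t)|^2\le\big(t^{-1}+2\max|\dot P|\big)\int_0^T|z|\,ds\longrightarrow0 .$$

Next, (9), $P\dot PP=0$, and $P\dot y=0$ give $\frac d{dt}(M^\top y)=M^\top\dot Pz$. Hence $M(t)^\top y(t)\to P(0)y_0$, and

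$$y(t)=M(t)M(t)^\top y(t)+z(t)\longrightarrow M(t)y_0.$$

If $n<p$, then $P\ne0$, so $|M|=1$ by (9). ∎

**Lemma 6.** *In the setting of Lemma 5, suppose that $I-M(t)$ is singular throughout an open interval. Then there is $c\ne0$ such that $\psi(t)c=0$ on an open subinterval.*

*Proof.* Pass to an open subinterval on which $I-M$ has constant rank. There, the spaces $F(t):=\ker(I-M(t))$ are nonzero and form a continuously differentiable family.

Let $y(t)\in F(t)$ be a differentiable section. By (9), $|y|=|My|=|P(0)y|$, so $y(t)$ lies in the fixed subspace $\operatorname{ran}P(0)$. Then so does $\dot y(t)$, and therefore $|M\dot y|=|\dot y|$.

Differentiating $y=My$ gives

$$\dot y=M\dot y+\dot PMy .$$

The first term on the right lies in $\operatorname{ran}P$ and the second in $\ker P$, so they are orthogonal. The first already has norm $|\dot y|$, so the second vanishes. Thus $\dot y(t)\in F(t)$.

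Since this holds for every section, $F(t)$ is constant. Any nonzero $c$ in this space satisfies $\psi(t)c=\psi(t)M(t)c=0$. ∎

*Proof of Theorem 2.* The function $\det(I-M(t))$ is analytic on a neighborhood of $[0,T]$. By Lemma 6 and (7), it is not identically zero. Hence $\mathcal E$ is finite.

Fix $\alpha\in(0,\mu)$. The condition number is continuous in $\gamma\in(0,\infty)$, and by (3) it has a finite limit as $\gamma\to0$. If $\alpha\notin\mathcal E$, Lemma 5 gives a finite limit as $\gamma\to\infty$, so it is bounded.

If $\alpha\in\mathcal E$, Lemma 5 gives $|(I-\Phi)^{-1}|\to\infty$. Moreover, $|I-\Phi|\to|I-M|\ge1$, because $M$ vanishes on $\ker P(0)\ne\{0\}$. ∎

## 6 Robustness Analysis

As in [1], suppose that the estimator uses $x+\nu$ in place of $x$ during flows, at jumps, and at initialization. The noise $\nu$ is measurable, with $|\nu(t)|\le\bar\nu$ for all $t$. It does not affect $\psi$, $Q$, or $\Phi$.

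**Assumption 4.** The map $f$ is Lipschitz in $x$ with constant $L_x$, uniformly in $u$. For every $t'\ge0$, the shifted regressor $\phi(t'+\cdot)$ satisfies Assumption 2, and its Gramian, defined as in Section 3.2, satisfies $\lambda_{\min}(Q(T))>\alpha$.

Apart from Assumption 2, these conditions are among those of the input-to-state stability theorem in [1].

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold, and let $\beta:=T(2+L_x/\lambda)^2$. For each $\gamma>0$, the error $\tilde\theta:=\theta-\hat\theta$ of each solution of the noisy estimator satisfies*

$$|\tilde\theta(t,0)|^2\le|\tilde\theta(0,0)|^2+\tfrac\gamma2\beta\bar\nu^2$$

*before the first jump, and, for all $(t,j)$ in its domain with $j\ge1$,*

$$|\tilde\theta(t,j)|^2\le\Big(C_p\frac{2+\gamma\psi_M^2T}{\alpha}+\frac\gamma2\Big)\beta\bar\nu^2 .$$

*Proof.* By Assumption 4, each interval of flow has length at most $T$. Consider one such interval, and shift time so that it starts at $0$.

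The signal $\varepsilon:=x+\eta-\psi\theta$ starts at $-\nu(0)$ and obeys

$$\dot\varepsilon=-\lambda\varepsilon-\lambda\nu+f(x,u)-f(x+\nu,u).$$

Hence $|\varepsilon|\le(1+L_x/\lambda)\bar\nu$. It follows that $w:=\varepsilon+\nu$ satisfies $\int w^2dt\le\beta\bar\nu^2$ on the interval. Since $\dot{\tilde\theta}=-\gamma\psi^\top(\psi\tilde\theta+w)$, completing the square gives

$$\tfrac d{dt}|\tilde\theta|^2\le\tfrac\gamma2w^2 . \tag{10}$$

This proves the first bound.

Suppose the interval ends with a jump at time $t_1$. Since $I-K=-K\Phi$,

$$\tilde\theta^+=K\big(\tilde\theta(t_1)-\Phi(t_1)\tilde\theta(0)\big)=-\gamma K\int_0^{t_1}H(s)\psi(s)^\top w(s)\,ds,$$

where $H(s):=\Phi(t_1)\Phi(s)^{-1}$. Now $\frac d{ds}(HH^\top)=2\gamma H\psi^\top\psi H^\top$. So the operator $w\mapsto\tilde\theta^+$ on $L^2$, multiplied by its adjoint, equals

$$\tfrac\gamma2K(I-\Phi\Phi^\top)K^\top=\tfrac\gamma2(K+K^\top-I)\le\gamma|K|\,I .$$

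By (4),

$$|\tilde\theta^+|^2\le\gamma|K|\beta\bar\nu^2\le C_p\frac{2+\gamma\psi_M^2T}{\alpha}\,\beta\bar\nu^2 .$$

Applying (10) on the next interval of flow proves the second bound. ∎

**Remark 3.** The improvement over [1] has two sources. The argument above, combined with the bound $|K|\le1/(1-\sigma)$ of [1], already lowers the order from $\gamma^2$ to $\gamma$. Theorem 1 lowers it further to $\sqrt\gamma$.

## 7 Examples of Ill-Conditioned Resets

**Example 1 (one extra sign change).** Let $T=2$ and $\phi(t)=e^{-\lambda t}(1,\ 2t-3t^2)$. This regressor is analytic and exciting. Each linear combination of its entries has at most $p=2$ sign changes, one more than Assumption 2 permits.

Here $\psi(t)=te^{-\lambda t}(1,\ t-t^2)$. Let $k(t)$ be the normalization of $(t^2-t,\ 1)^\top$. By (9) and continuity, $M(t)=k(t)k(0)^\top$. Since $k(1)=k(0)$, the threshold $\alpha=\lambda_{\min}(Q(1))$ lies in $\mathcal E$. Thus $\mathcal E$ can be nonempty, and Theorem 1 fails if one more sign change is allowed.

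**Example 2 (a smooth regressor with no good threshold).** Let $T=2$, and let $a$ and $b$ be nonzero smooth functions with compact supports in $(0,1)$ and $(1,2)$, respectively. Define

$$\psi(t):=te^{-\lambda t}\big(a(t),\,b(t),\,1\big),\qquad\phi:=\dot\psi+\lambda\psi .$$

Then $\phi$ is smooth and $Q(2)>0$. Lemma 5 applies, with $P$ the projector onto the orthogonal complement of $(a,b,1)^\top$. Let $e_1,e_2,e_3$ be the standard basis.

On $[0,1]$ we have $\dot Pe_2=0$, so $Me_2=e_2$. By (9) and continuity, $Me_1=(1,0,-a)^\top/\sqrt{1+a^2}$ there. Hence $M(1)e_1=e_1$. On $[1,2]$ we have $\dot Pe_1=0$, so $Me_1=e_1$ there.

Thus $I-M(t)$ is singular for every $t$, and it has norm at least one because $Me_3=0$. At every fixed time $t\le2$ with $Q(t)>0$, the condition number of $I-\Phi(t)$ tends to infinity with $\gamma$. Smoothness therefore cannot replace analyticity in Theorem 2.

## 8 Conclusion

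A high gain can stop the gradient flow from contracting while the finite-time reset remains well conditioned. For bounded single-row weak Chebyshev regressors, the reset matrix is conditioned as well as the Gramian at every gain, up to a factor depending on $p$. For exciting analytic regressors on a fixed interval, its condition number is bounded in the gain outside a finite set of thresholds. We leave open the best growth of $C_p$ with $p$, and the extension of Theorem 1 to regressors with several rows.

## Appendix: Proof of Lemma 2

We pass to a square root of $\det(I-W)$ that is linear in each vector. We then prove a lower bound for it by simplifying the sequence one step at a time.

### A.1 A multilinear square root

Let $V$ be a real vector space of dimension $p\ge0$, with a volume form $\det$ and a positive semidefinite quadratic form $q$. Write $|v|_q:=\sqrt{q(v)}$.

The Clifford algebra of $q$ is generated by $V$ subject to $v^2=q(v)$. Its associated graded algebra is the exterior algebra of $V$ [17, Ch. I, §1]. Hence there is a unique linear functional $\ell_q$ that vanishes on products of fewer than $p$ vectors and satisfies

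$$\ell_q(v_1\cdots v_p)=\det(v_1,\dots,v_p).$$

It vanishes on every product of vectors from a common hyperplane, since such a product is a combination of products of fewer than $p$ vectors. For $A\subset[N]$, we write $v_A$ for the product of the $v_i$, $i\in A$, in increasing order.

For the Euclidean form on $\mathbb R^p$ we omit the subscript $q$. For unit vectors,

$$\det(I-W_A)=2^p\,\ell(v_A)^2. \tag{11}$$

To see this, recall that a product of reflections determines the product of their unit normals up to sign [17, Ch. I, §2]. Decompose $W_A$ into nontrivial rotations by angles $\vartheta_j$ and $k$ reflections, acting on mutually orthogonal subspaces. Each rotation is a product of two reflections whose normals make the angle $\vartheta_j/2$. Thus $\pm v_A$ is a product of $\operatorname{rank}(I-W_A)$ unit vectors. If this rank is less than $p$, both sides of (11) vanish. Otherwise, both equal $2^k\prod_j4\sin^2(\vartheta_j/2)$.

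### A.2 Two reductions

Call $v_k$ *essential* if the other vectors of the sequence lie in a hyperplane $H$ that does not contain $v_k$.

**Lemma A.1.** *Let $v_1,\dots,v_N$ be nonnegative. Suppose that $v_k\ne0$, and that $q(v_k)=0$ or $v_k$ is essential. Give $\bar V:=V/\mathbb Rv_k$ the volume form $\det(v_k,\cdot)$. Let $\bar q$ be the form induced by $q$ in the first case, and by $q|_H$ in the second. Let $\bar v_i$ be the class of $-v_i$ for $i<k$ and of $v_i$ for $i>k$. Then $\bar q(\bar v_i)=q(v_i)$, the new minors are $\bar\Delta_J=\Delta_{J\cup\{k\}}\ge0$, and*

$$\ell_q(v_A)=\ell_{\bar q}(\bar v_{A\setminus\{k\}})\qquad\text{whenever }k\in A .$$

*Proof.* If $q(v_k)=0$, then $v_k$ is $q$-orthogonal to every vector, by the Cauchy–Schwarz inequality. So $\bar q$ is well defined. The claims on norms and minors follow from the definitions.

Move $v_k$ to the front of $v_A$ using $v_iv_k=-v_kv_i+2\langle v_i,v_k\rangle_q$. In the first case, the extra terms are zero. In the second, they are products of vectors of $H$, on which $\ell_q$ vanishes.

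Finally, $X\mapsto\ell_q(v_kX)$ is well defined on the Clifford algebra of $\bar q$. In the first case, this is because $v_k$ anticommutes with all vectors and has square zero. In the second, we identify $\bar V$ with $H$. This functional has the defining properties of $\ell_{\bar q}$. ∎

The next lemma is the bridge removal step of total positivity [10, 11]. We prove it in the local form that we need.

**Lemma A.2.** *Let $v_1,\dots,v_N$ be a nonnegative sequence of nonzero vectors spanning $V$. Let $v_i,\dots,v_j$ be a minimal linearly dependent block of consecutive vectors, and suppose that $v_{i+1}$ is not essential. Then $v_{i+1}=v'+cv_i$ for some $c>0$ such that replacing $v_{i+1}$ by $v'$ gives a nonnegative sequence with fewer nonzero minors.*

*Proof.* Let $J$ range over the sets of $p-1$ indices that avoid $i$ and $i+1$. The replacement changes only the minors $\Delta_{J\cup\{i+1\}}$, and subtracts $c\Delta_{J\cup\{i\}}$ from them. Since $v_i\ne0$ and $v_{i+1}$ is not essential, some $\Delta_{J\cup\{i\}}$ is positive. Let $c$ be the minimum of $\Delta_{J\cup\{i+1\}}/\Delta_{J\cup\{i\}}$ over such $J$. It remains to show that $c>0$.

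Suppose that $\Delta_{J\cup\{i\}}>0=\Delta_{J\cup\{i+1\}}$. The hyperplane $H$ with basis $(v_l)_{l\in J}$ then contains $v_{i+1}$ but not $v_i$. By minimality of the block, $v_{i+1},\dots,v_j$ are independent and their span contains $v_i$. So there is an index $k$ with $i+1<k\le j$ and $v_k\notin H$.

By the same independence, the expansion of $v_{i+1}$ in the basis of $H$ involves some $l\in J$ outside the interval $(i,k)$. Thus $J':=(J\setminus\{l\})\cup\{i+1\}$ indexes another basis of $H$.

Let $h$ be a linear functional with kernel $H$. It is proportional to the determinant formed with either basis. By nonnegativity of the minors, the sign of $h(v_k)/h(v_i)$ is therefore both $(-1)^{|J\cap(i,k)|}$ and $(-1)^{|J'\cap(i,k)|}$. These exponents differ by one, a contradiction. ∎

### A.3 The inequality

All sequences below are nonnegative. Each induction is first on the length $N$ and then on the number of nonzero minors. Steps 1 and 2 treat all dimensions simultaneously.

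**Step 1: positivity and monotonicity.** We claim that if $q\ge q'\ge0$, then

$$\ell_q(v_{[N]})\ge\ell_{q'}(v_{[N]})\ge0. \tag{12}$$

If a vector is zero or the sequence does not span, both quantities vanish. If $N=p$, both equal the determinant. If a vector is essential, Lemma A.1 shortens the sequence.

Otherwise $N>p$, so a minimal dependent block exists and Lemma A.2 applies. Since $v_iv_{i+1}=v_iv'+c\,q(v_i)$,

$$\ell_q(v_{[N]})=\ell_q(v_1\cdots v_iv'v_{i+2}\cdots v_N)+c\,q(v_i)\,\ell_q\big(v_{[N]\setminus\{i,i+1\}}\big). \tag{13}$$

The same identity holds for $q'$, and induction proves (12).

Now fix a set $B$ of $p$ *marked* indices, and call the others *free*. Set $z_i:=|v_i|_q+v_i$ for marked $i$ and $z_i:=v_i$ for free $i$. Define

$$F_q:=\ell_q(z_1\cdots z_N)=\sum_{S\subset B}\Big(\prod_{i\in S}|v_i|_q\Big)\ell_q\big(v_{[N]\setminus S}\big).$$

By Step 1, $F_q$ is nonnegative and nondecreasing in $q$.

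**Step 2: forms of rank at most one.** We claim that if $q=g^2$ for a linear functional $g$, then

$$F_q\ge\Delta_B\prod_{i\notin B}|v_i|_q. \tag{14}$$

We may assume that the right-hand side is positive. Then all vectors are nonzero, the marked vectors form a basis, and no free vector is essential. If $N=p$, equality holds.

Suppose a marked vector $v_k$ is essential or satisfies $g(v_k)=0$. Then the terms of $F_q$ with $k\in S$ vanish. Lemma A.1 turns (14) into the same inequality for a shorter sequence, with marked set $B\setminus\{k\}$ and a form of rank at most one.

In the remaining case, write $v_{i+1}=v'+cv_i$ by Lemma A.2. For $s\in[0,1]$, replace $v_{i+1}$ by

$$w_s:=(1-s)v'+s\,cv_i ,$$

and let $\delta(s)$ be the left-hand side of (14) minus its right-hand side. These sequences are all nonnegative, since their minors are affine in $s$ and nonnegative at both ends. As $v_{i+1}=2w_{1/2}$, homogeneity reduces the claim to $\delta(1/2)\ge0$. We make three observations.

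- We have $\delta(0)\ge0$ by induction.
- We have $\delta(1)\ge0$. After rescaling, positions $i$ and $i+1$ both carry $v_i$. If both are marked, then $\Delta_B=0$. If both are free, use $v_i^2=|v_i|_q^2$ and induction. If exactly one is marked, use induction and
$$v_i(|v_i|_q+v_i)=(|v_i|_q+v_i)v_i=|v_i|_q\,(|v_i|_q+v_i).$$
- We have $\delta(s)\ge0$ whenever $g(w_s)=0$. Either the right-hand side of (14) vanishes, or $w_s$ is a nonzero marked vector and Lemma A.1 shortens the sequence as above.

The quantity $\delta(s)$ is a linear function of the pair $(w_s,|g(w_s)|)$. It is therefore affine on each interval on which $g(w_s)$ does not change sign. The three observations give $\delta\ge0$ on $[0,1]$, which proves (14).

**Step 3: the Euclidean form.** Choose $\epsilon\in(0,1]$, depending only on $p$, so that the band $\{a:|a^\top e_1|<\epsilon\}$ has normalized measure less than $1/(p(p+1))$ on the unit sphere. Set $\kappa:=\epsilon^{p(p+1)}$. We claim that

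$$F\ge\kappa\,\Delta_B\prod_{i\notin B}|v_i|. \tag{15}$$

Again we may assume that the right-hand side is positive.

Suppose first that there are $p+1$ consecutive free vectors. They contain a minimal dependent block, so Lemma A.2 applies with $i$ and $i+1$ both free. Expanding as in (13) and using induction, we obtain

$$F\ge\kappa\,\Delta_B\,|v_i|\big(|v'|+c|v_i|\big)\prod_{l\notin B\cup\{i,i+1\}}|v_l| .$$

The triangle inequality $|v'|+c|v_i|\ge|v_{i+1}|$ gives (15).

Otherwise, the free vectors form at most $p+1$ runs of length at most $p$. By the choice of $\epsilon$ and a union bound, some unit vector $a$ satisfies $|a^\top v_i|\ge\epsilon|v_i|$ for every free $i$. Let $q(v):=(a^\top v)^2\le|v|^2$. Steps 1 and 2 give

$$F\ge F_q\ge\Delta_B\prod_{i\notin B}|a^\top v_i|\ge\kappa\,\Delta_B\prod_{i\notin B}|v_i|,$$

which proves (15).

Finally, let all the vectors have unit length. By (11), the Cauchy–Schwarz inequality, and (15),

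$$\sum_{S\subset B}\det\big(I-W_{[N]\setminus S}\big)=2^p\sum_{S\subset B}\ell\big(v_{[N]\setminus S}\big)^2\ge F^2\ge\kappa^2\Delta_B^2 .$$

This is Lemma 2, with $\kappa_p:=\kappa^2$. ∎
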